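# The Best Case for the FDH: Sharp Finite Sample Bounds for Log-Submodular Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Free Disposal Hull (FDH) calls a firm efficient when no other observed firm dominates it. We ask how well the FDH can perform at a fixed sample size. Among log-submodular densities, which include the uniform density on every compact free disposal set, we prove that independent coordinates are the best case in every dimension. The share of the population that dominates a random firm is stochastically at most a product of independent uniform variables. The probability content of the FDH is at most that of the independent case in the increasing convex order. For uniform populations on convex technologies, boxes and simplices are the only extremizers of the expected number of efficient firms.

## 1 Introduction

The *Free Disposal Hull* of Deprins, Simar and Tulkens [7] estimates a production set by the plans that are dominated by some observed firm. It requires neither convexity nor a functional form. Its drawback is that with many inputs and outputs few firms dominate each other, so that much of the sample is reported as fully efficient.

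Park, Simar and Weiner [17] (1997) trace the error of the FDH back to one quantity. This is the probability $p_{NW}$ of the region "North West" of a plan, where the more efficient plans lie. They derive a Weibull limit with rate $n^{-1/d}$, where $d$ counts inputs and outputs, and infer that the required sample size grows exponentially in $d$. They also suggest in passing that $p_{NW}$ is an efficiency measure in its own right. Their theory, like its extensions in [6] and [15], is asymptotic, with constants that depend on the technology. It therefore leaves a question open: *at given $n$ and $d$, how large can $p_{NW}$ be for a typical firm, and how well can the FDH do, if the technology is as favourable as possible?*

Some restriction on the population is needed, since only one firm is efficient if all coordinates move together. Free disposability suggests one. The indicator function of a free disposal set is *log-submodular*, and so are the densities of several standard frontier models. This property is also called the multivariate reverse rule [14] or the negative lattice condition [18].

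The efficient firms are the maxima of a random sample, and these have been studied for particular distributions. Barndorff-Nielsen and Sobel [2] (1966) and Bai et al. [1] treat independent coordinates, Hwang and Tsai [13] the simplex, and Devroye [8] monotone regions in the plane. Capéraà, Fougères and Genest [5] order bivariate laws by what is, in our notation, the distribution of $p_{NW}$ at a random point.

The closest work is that of Fill and Sun [10] (2024). They call a law *negatively record-setting probability dependent* if it satisfies the conclusion of our theorem 3.1, and they verify this for a family of Dirichlet laws. For negatively associated laws they obtain the consequence for two observations and leave the general implication open.

The present paper proves that every log-submodular density has this property, in every dimension. It also proves a comparison for all convex increasing functions of the probability content of the FDH. We deduce sharp bounds for the number of efficient firms and, under exponential inefficiency, for the error of the FDH scores. To our knowledge these results are new for $d\ge3$. In the plane they are elementary, because the conditional distribution transform preserves the order. That argument fails for $d\geq 3$, as section 3.1 shows.

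For uniform populations our question is the FDH analogue of Sylvester's problem on the volume of a random convex hull (see [4], [11]). We show that boxes maximize all moments of order at least one of the normalized FDH volume. Among convex technologies, simplices minimize its mean. The Loomis–Whitney inequality for free disposal sets appears as a limiting case.

We assume no smoothness and no lower bound for the density. We do not cover populations whose inputs are driven by a strong common size factor. Our assumption is different from negative association, and we do not settle the question of Fill and Sun about that class.

Section 2 fixes the notation. Section 3 states the results, and section 4 evaluates the bounds numerically. The proofs are collected in the appendix.

## 2 Frontier Analysis

### 2.1 Production set

A plan consists of an input $x\in\mathbb R_+^p$ and an output $y\in\mathbb R_+^q$. Put $d=p+q\ge2$ and $z=(-x,y)=(z^1,\dots,z^d)$. Then $z'$ *dominates* $z$ if $z'\ge z$ componentwise. The production set $\Psi$ is *free disposal* if it contains every plan dominated by one of its members. We write $z^{(k)}$ for $z$ without its $k$th coordinate, $\vee$ and $\wedge$ for the componentwise maximum and minimum, and $|\cdot|$ for volume.

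When the inputs are restricted to $x\le\bar x$, we shift to $z=(\bar x-x,y)$. A compact production set then becomes a compact *down-set* $K\subset\mathbb R^d_+$: if $0\le z\le z'\in K$, then $z\in K$. We always assume $|K|>0$. A *box* $\{0\le z\le b\}$ is a technology with a single undominated plan. A *simplex* $\{z\ge0:\sum_kc_kz^k\le1\}$, with all $c_k>0$, is a linear technology.

### 2.2 Free Disposal Hull and efficiency

The FDH of the observations $Z_1,\dots,Z_n$ is
$$\Psi_n=\{z: z\le Z_i\text{ for some }i\le n\}.$$
The Farrell output score of $(x,y)$ is $\vartheta=\max\{\theta:(x,\theta y)\text{ is feasible}\}$. Its estimator $\widehat\vartheta$ uses $\Psi_n$ in place of $\Psi$, and is zero if no observation has input at most $x$.

Let $Z$ be a further independent firm. We study
$$N_n=\#\{i\le n: Z_i\text{ is dominated by no other observation}\},\qquad C_n=P[Z\in\Psi_n\mid Z_1,\dots,Z_n].$$
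Almost surely, $N_n$ is the number of firms with FDH score one. We call $C_n$ the *coverage*.

### 2.3 The North West measure

We index the North West probability by the plan itself:
$$p_{NW}(z)=P[Z\ge z].$$
Conditioning on one firm gives
$$E[N_n]=n\,E\big[(1-p_{NW}(Z))^{n-1}\big],\qquad E[C_n]=1-\frac{E[N_{n+1}]}{n+1}.\tag{1}$$

A star refers to the uniform distribution on $[0,1]^d$, or equivalently to any density with independent coordinates. In that case $p_{NW}(Z)$ is distributed as the product $\Pi_d$ of $d$ independent uniform variables on $[0,1]$, and (see [2], [1])
$$A_{n,d}:=E[N_n^*]=nE[(1-\Pi_d)^{n-1}]=\sum_{1\le i_1\le\dots\le i_{d-1}\le n}\frac1{i_1\cdots i_{d-1}}.\tag{2}$$

## 3 The main results

### 3.1 Distribution of the North West measure

**Assumption A I** *The firms $Z,Z_1,Z_2,\dots$ are iid with a Borel density $f:\mathbb R^d\to[0,\infty)$.*

**Assumption A II** *The density is log-submodular: $f(z\vee z')f(z\wedge z')\le f(z)f(z')$ for all $z,z'$.*

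The following populations satisfy A II (lemma A.2).

(a) Any product density conditioned on any free disposal set. This includes the uniform distribution on a compact down-set.

(b) The model $Y=g(X)e^{-U}$ with one output, independent positive inputs, and an independent inefficiency $U\ge0$. Here $g>0$ is nondecreasing, $\log g$ is supermodular, and the density of $U$ is log-concave and nonincreasing on $[0,\infty)$.

Case (b) covers exponential and half-normal inefficiency. It allows Cobb–Douglas and Leontief frontiers, CES frontiers with elasticity of substitution below one, and every monotone frontier with one input.

**Theorem 3.1** *Assume A I and A II. Then for all $0<t<1$*
$$P[p_{NW}(Z)\le t]\ \ge\ P[\Pi_d\le t]=t\sum_{k=0}^{d-1}\frac{(\log 1/t)^k}{k!}.\tag{3}$$

The difficulty is that A II passes to sections of $f$ but not to its marginals. For example, attach to the unit cube in $\mathbb R^3$ the spike $[0,\varepsilon]^2\times[0,1/(2\varepsilon^2)]$ and its two images under permutation of the axes. Let $Z$ be uniform on this down-set. As $\varepsilon\to0$,
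$$P[Z^k>\varepsilon]\to\tfrac35,\qquad P[Z^k>\varepsilon,\,Z^l>\varepsilon]\to\tfrac25>\big(\tfrac35\big)^2\quad(k\ne l).$$
So for small $\varepsilon$ no pair of coordinates is negatively quadrant dependent. The law is not negatively associated, and the conditional distribution transform fails to preserve the order, whichever way the coordinates are arranged.

Our proofs use sections only. We compare the population with an average of *cylinders*, each made of one section and a new independent uniform coordinate.

**Remark** *Theorem 3.1 contains the Loomis–Whitney inequality [16] for down-sets.* Let $Z$ be uniform on $K$, and let $a_k$ be the $(d-1)$-volume of the projection of $K$ along the $k$th axis. For $z\ge0$ we have $1-p_{NW}(z)\le\sum_ka_kz^k/|K|$. Hence for $0<\delta<1$ the simplex $\{z\ge0:\sum_k a_kz^k\le\delta|K|\}$ lies in $K\cap\{p_{NW}\ge1-\delta\}$, and
$$\frac{\delta^d|K|^{d-1}}{d!\,a_1\cdots a_d}\le P[\Pi_d\ge1-\delta]=\frac{\delta^d}{d!}(1+o(1))\qquad(\delta\to0).$$
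This gives $|K|^{d-1}\le a_1\cdots a_d$. The Loomis–Whitney inequality is thus the end $t\to1$ of (3), while the FDH in large samples is governed by the end $t\to0$.

### 3.2 Coverage, efficient firms and scores

By (1), theorem 3.1 controls the mean of the coverage. The next theorem controls convex increasing functions of it, jointly for all sample sizes.

**Theorem 3.2** *Assume A I and A II. Let $\varphi:[0,1]^n\to\mathbb R$ be continuous, convex, and nondecreasing in each argument. Then*
$$E[\varphi(C_1,\dots,C_n)]\le E[\varphi(C_1^*,\dots,C_n^*)].$$

**Corollary 3.3** *Assume A I and A II.*

*(i) $E[N_n]\ge A_{n,d}$. Moreover, for all integers $k\ge1$ and all $\theta\ge0$,*
$$E\binom{n-N_n}{k}\le E\binom{n-N_n^*}{k},\qquad E[e^{-\theta N_n}]\le E[e^{-\theta N_n^*}].$$

*(ii) Suppose also that, given the input and the direction of the output, $\log\vartheta$ is exponential with rate $\lambda$. Then the scores of the new firm $Z$ satisfy*
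$$E\big[(\widehat\vartheta/\vartheta)^\lambda\big]\le1-\frac{A_{n+1,d}}{n+1}.$$

The extra condition in (ii) holds in model (b) with exponential inefficiency. It also holds for every uniform population, with $\lambda=q$.

Any dependence makes the bound for $E[N_n]$ strict. We measure it by the mutual information $I(\cdot\,;\cdot)$.

**Theorem 3.4** *Assume A I and A II. Then*
$$\sum_{n\ge2}\frac{E[N_n]-A_{n,d}}{n(n-1)}\ \ge\ \max_kI(Z^k;Z^{(k)}).\tag{4}$$
*If $E[N_n]=A_{n,d}$ for a single $n\ge2$, then the coordinates of $Z$ are independent.*

### 3.3 Uniform populations

Let the firms be iid and uniform on a compact down-set $K$. Then $C_n=|\Psi_n\cap K|/|K|$. By theorem 3.2, boxes maximize every moment of order at least one of this normalized volume. By theorem 3.4 and (1), they are the only maximizers of its mean, up to null sets.

Under convexity there is also a worst case. Let $S$ have density $d(1-s)^{d-1}$ on $[0,1]$. With $\mathrm B$ the beta function, put
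$$B_{n,d}:=nE[(1-S^d)^{n-1}]=n\sum_{j=1}^d(-1)^{j-1}\binom{d-1}{j-1}\mathrm B(j/d,n).\tag{5}$$

**Theorem 3.5** *Let the firms be iid and uniform on a convex compact down-set $K$. Then for $0<t<1$ and $n\ge2$*
$$P[p_{NW}(Z)\le t]\le1-(1-t^{1/d})^d,\qquad A_{n,d}\le E[N_n]\le B_{n,d}.$$
*We have $E[N_n]=A_{n,d}$ if and only if $K$ is a box, and $E[N_n]=B_{n,d}$ if and only if $K$ is a simplex.*

An FDH study also reports which firms dominate which. Boxes are extremal for every such pattern.

**Theorem 3.6** *Let the firms be iid and uniform on a compact down-set. Let $Q$ be a partial order on $\{1,\dots,n\}$ with $e(Q)$ linear extensions. Then*
$$P[Z_i\le Z_j\text{ whenever }i<_Qj]\le\big(e(Q)/n!\big)^d,$$
*with equality for boxes.*

We add two comments on the curse of dimensionality.

1) Let $d\to\infty$ and $(\log n-d)/\sqrt d\to c\in\mathbb R$. Since $-\log\Pi_d$ is a sum of $d$ independent standard exponential variables, (2) and the central limit theorem give $A_{n,d}/n\to1-\Phi(c)$, where $\Phi$ is the normal distribution function. So under A II no technology brings the expected share of efficient firms below a fixed level less than one before $n$ reaches $e^{d-O(\sqrt d)}$. The base $e$ is sharp.

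2) Let $d\to\infty$ and $n^{1/d}/d\to c\in(0,\infty)$. Since $dS$ converges in law to a standard exponential variable, (5) gives $B_{n,d}/n\to1-e^{-1/c}$. So for uniform populations on convex technologies, $n=(cd)^d$ with a large $c$ makes this share small. Linear technologies require a sample of that size.

## 4 Finite sample performance

Table 1 evaluates (2), (3), (5) and the first bound of theorem 3.5.

| $d$ | $E[N_{100}]$ | $E[N_{450}]$ | $P[p_{NW}(Z)\le0.01]$ |
|---|---|---|---|
| 2 | 5.2 – 16.7 | 6.7 – 36.6 | 0.056 – 0.190 |
| 3 | 14.3 – 46.2 | 23.2 – 137.6 | 0.162 – 0.517 |
| 4 | 27.9 – 72.2 | 55.7 – 257.4 | 0.325 – 0.781 |
| 5 | 43.9 – 87.9 | 105.0 – 350.2 | 0.512 – 0.921 |

Table 1: *Sharp ranges. The lower ends hold under A I and A II. The upper ends hold for uniform populations on convex down-sets.*

The share of efficient firms is used as a warning sign of excessive dimension (Wilson [22]). Under A II the table shows how large its mean must be, whatever the frontier. With four inputs, one output and 450 firms, at least 104 firms are efficient on average. If the population is uniform, corollary 3.3 (ii) shows that the FDH understates the score of a new firm by at least 23% on average.

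The application in [17] has the same $n$ and $d$, and roughly 130 industries receive the score one. We do not claim that those data satisfy A II. The comparison shows that a count of this size need not reflect an unfavourable technology.

The last column concerns the unconditional quantile frontiers of Wheelock and Wilson [21], which are level surfaces of $p_{NW}$. Under A II with $d=5$, more than half of the population lies on or beyond the frontier of order 0.99.

## 5 Conclusions

For log-submodular populations, independent coordinates are the best case for the FDH at every sample size and in every dimension. This holds for the North West measure in the usual stochastic order, and for the coverage in the increasing convex order. For uniform populations on convex technologies, the expected number of efficient firms lies between its values for the box and the simplex.

We have not proved that $C_n$ or $N_n$ is comparable with the independent case in the usual stochastic order. Both comparisons would follow if every log-submodular density could be mapped to the uniform density on the cube by an order preserving map. We do not know whether such a map always exists for $d\ge3$.

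## A Lemmas and proofs

Throughout we write $H=p_{NW}$. The first lemma is the Neyman–Pearson argument for a monotone likelihood ratio, applied to a particular randomized test.

**Lemma A.1 (Cylinder Lemma)** *Let $w,a,v:\mathbb R\to[0,\infty)$ be integrable, with $\int v=1$ and*
$$w(r)a(s)\le w(s)a(r)\quad\text{for all }r<s.\tag{6}$$
*If $\int_y^\infty a\ge t>0$, then*
$$\int_{-\infty}^yw(r)\,dr\le\int w(r)\Big(1-\frac{t\,v(r)}{a(r)}\Big)_+dr,$$
*where the bracket is read as zero if $a(r)=0$.*

**Proof** Let $\psi(r)\in[0,1]$ denote the bracket. Then $a(1-\psi)=\min(a,tv)$, so $\int a(1-\psi)\le t$. Put
$$\kappa=\inf\{w(s)/a(s):s>y,\ a(s)>0\}.$$
This is finite because $\int_y^\infty a>0$. By definition $w\ge\kappa a$ on $(y,\infty)$, and by (6) $w\le\kappa a$ on $(-\infty,y]$. Therefore $(w-\kappa a)(\psi-I_{(-\infty,y]})\ge0$ everywhere. Integration gives
$$\int w\psi-\int_{-\infty}^yw\ \ge\ \kappa\Big(\int_y^\infty a-\int a(1-\psi)\Big)\ \ge\ 0.$$
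q.e.d. ■

**Notation for sections.** Single out one coordinate $r$ and write $z=(u,r)$. Put
$$v(r)=\int f(u,r)\,du,\qquad m(u)=\int f(u,r)\,dr.$$
We replace $f$ by $f\cdot I_{\{0<v(r)<\infty\}}$, which changes neither the distribution nor A II. Then $v$ is finite, and $f(\cdot,r)=0$ wherever $v(r)=0$. For $v(r)>0$ the section $f_r=f(\cdot,r)/v(r)$ is a density on $\mathbb R^{d-1}$ satisfying A II. Applying A II to $(u,s)$ and $(u',r)$ gives
$$f(u,r)f(u',s)\le f(u,s)f(u',r)\qquad(u\le u',\ r<s).\tag{7}$$

**Proof of Theorem 3.1** We show $P[H(Z)\ge t]\le P[\Pi_d\ge t]$ by induction on $d$. For $d=1$ the variable $H(Z)$ is uniform.

Let $d\ge2$, and let $H_r$ be the North West measure of $f_r$. Fix $u$ with $m(u)<\infty$ and set
$$w(r)=f(u,r),\qquad a(r)=\int_{u'\ge u}f(u',r)\,du'=v(r)H_r(u).$$
Integrating (7) over $u'\ge u$ gives (6). Also $H(u,y)=\int_y^\infty a$. So lemma A.1 applies to every $y$ with $H(u,y)\ge t$. These $y$ form a lower half-line or the empty set, and taking the supremum over them yields
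$$\int f(u,r)\,I_{\{H(u,r)\ge t\}}\,dr\le\int f(u,r)\Big(1-\frac t{H_r(u)}\Big)_+dr.$$
Now integrate over $u$. The function $h\mapsto(1-t/h)_+$ is nondecreasing, so the induction hypothesis for $f_r$ gives
$$P[H(Z)\ge t]\le\int v(r)\int f_r(u)\Big(1-\frac t{H_r(u)}\Big)_+du\,dr\le E\Big(1-\frac t{\Pi_{d-1}}\Big)_+=P[\Pi_d\ge t].$$
The explicit formula in (3) is the tail of the gamma variable $-\log\Pi_d$.

q.e.d. ■

**Proof of Theorem 3.2** The plan is to bound the coverage, sample by sample, by an average of coverages in cylinders. This plays the part of the convexity along shadow systems used for Sylvester's problem [4].

Say that a density is of *type $k$* if it satisfies A II and has the form $h(z^1,\dots,z^k)\prod_{l>k}I_{[0,1]}(z^l)$. Every density satisfying A II is of type $d$, and for type $0$ the theorem is an identity. Assume the theorem for type $k-1$, and let $f$ be of type $k$. Single out the $k$th coordinate. For $v(r)>0$ the *cylinder density* $f_r(u)I_{[0,1]}(s)$, with $s$ in position $k$, is of type $k-1$.

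*Step 1: a pathwise inequality.* Write $Z_i=(W_i,R_i)$, where $R_i$ is the $k$th coordinate, and define
$$T_i=\int_{R_i}^\infty f(W_i,r)\,dr,\qquad \xi_i(r)=\Big(1-\frac{T_i}{f_r(W_i)}\Big)_+ ,$$
with $\xi_i(r)=0$ if $f(W_i,r)=0$. Given $W_i$, the variable $T_i$ is uniform on $(0,m(W_i))$. Hence $(W_i,T_i)$ is uniform on
$$D=\{(u,t):0<t<m(u)\},$$
a set of volume one. Almost surely $0<T_i<m(W_i)<\infty$.

Let $u\le W_i$ and $m(u)<\infty$. By (7), lemma A.1 applies with $w=f(u,\cdot)$, $a=f(W_i,\cdot)$, $y=R_i$ and $t=T_i$. It gives
$$\int_{-\infty}^{R_i}f(u,r)\,dr\le\int f(u,r)\,\xi_i(r)\,dr.$$
Take the maximum over those $i\le j$ with $W_i\ge u$, an empty maximum being zero, and integrate over $u$. The left side becomes $C_j$. On the right we move the maximum inside the integral over $r$. We obtain, for all $j\le n$,
$$C_j\le\int v(r)\,c_j(r)\,dr,\qquad c_j(r):=\int f_r(u)\max_{i\le j:\,W_i\ge u}\xi_i(r)\,du\in[0,1].\tag{8}$$

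*Step 2: a coupling for fixed $r$.* Let $v(r)>0$. The set $D_r=\{(u,t):0<t<f_r(u)\}$ also has volume one. If $(W_i,T_i)\in D_r$, put $(W_i',T_i')=(W_i,T_i)$. Otherwise draw $(W_i',T_i')$ uniformly from $D_r\setminus D$, independently of everything else.

Since $|D\setminus D_r|=|D_r\setminus D|$, the pairs $(W_i',T_i')$ are iid and uniform on $D_r$. If this common volume is zero, the second case almost surely does not occur. Consequently the points
$$Z_i'=\big(W_i',\,1-T_i'/f_r(W_i')\big)$$
are iid with the cylinder density. Whenever $\xi_i(r)>0$ we have $Z_i'=(W_i,\xi_i(r))$.

Thus $c_j(r)$ is the cylinder probability of the FDH of a subset of $Z_1',\dots,Z_j'$. It is at most the coverage $C_j'$ of all of them. As $\varphi$ is nondecreasing, the induction hypothesis gives
$$E[\varphi(c_1(r),\dots,c_n(r))]\le E[\varphi(C_1',\dots,C_n')]\le E[\varphi(C_1^*,\dots,C_n^*)].\tag{9}$$

*Step 3: averaging.* By (8), monotonicity and Jensen's inequality,
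$$\varphi(C_1,\dots,C_n)\le\int v(r)\,\varphi(c_1(r),\dots,c_n(r))\,dr.$$
The integrand is jointly measurable in $r$ and the sample. Taking expectations and using (9) completes the induction.

q.e.d. ■

**Proof of Corollary 3.3** (i) The bound for $E[N_n]$ follows from (1) and theorem 3.1.

For the factorial moments we use the argument of Efron [9] and Buchta [3]. Almost surely there are no ties, so every dominated firm is dominated by an efficient one. Hence for $k<n$, the firms $1,\dots,k$ are all dominated if and only if they lie in the FDH of the other $n-k$ firms. Therefore
$$E\binom{n-N_n}k=\binom nkE[C_{n-k}^k],$$
and theorem 3.2 applies. For $k\ge n$ both sides of the claimed inequality vanish. The bound for the Laplace transform follows from $e^{\theta(n-N_n)}=\sum_{k\ge0}(e^\theta-1)^k\binom{n-N_n}k$.

(ii) Both scores are homogeneous of degree $-1$ in the output. So $\rho=\widehat\vartheta/\vartheta\in[0,1]$ depends only on the sample, the input of $Z$ and the direction of its output. Given these, $Z\in\Psi_n$ if and only if $1/\vartheta\le\rho$, which has probability $\rho^\lambda$. Hence $E[\rho^\lambda]=E[C_n]$, and we conclude by (1) and (i).

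q.e.d. ■

**Proof of Theorem 3.4** Let $f(z)>0$ and $w\ge z$. Let $z^{(k)}(s)$ denote $z$ with its $k$th coordinate replaced by $s$. For $k=2,\dots,d$, apply A II to $(w^1,\dots,w^{k-1},z^k,\dots,z^d)$ and $z^{(k)}(w^k)$, whose minimum is $z$. Chaining these inequalities gives
$$f(w)f(z)^{d-1}\le\prod_{k=1}^df(z^{(k)}(w^k)).$$
Integrate over $w\ge z$. For almost every $z$ with $f(z)>0$ we get
$$H(z)\le f(z)\prod_{k=1}^d\frac{\bar F_k(z)}{f(z^k\mid z^{(k)})},$$
where $f(\cdot\mid\cdot)$ denotes conditional densities and $\bar F_k(z)=P[Z^k\ge z^k\mid Z^{(k)}=z^{(k)}]$.

Each $\bar F_k(Z)$ is uniform, so $E[-\log\bar F_k(Z)]=1$. Factor $f$ by the chain rule, as in Han's inequality [12]. Then
$$E[-\log H(Z)]\ge d+\sum_{k=1}^dE\log\frac{f(Z^k\mid Z^{(k)})}{f(Z^k\mid Z^1,\dots,Z^{k-1})}.$$
Each term of the sum is a conditional mutual information and lies in $[0,\infty]$. The first is $I(Z^1;Z^{(1)})$. Since any coordinate may be put first,
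$$E[-\log H(Z)]\ge d+\max_kI(Z^k;Z^{(k)}).$$
By (1) and the series of the logarithm,
$$E[-\log H(Z)]=\sum_{n\ge2}\frac{E[N_n]}{n(n-1)}.$$
In the independent case this sum equals $d$. This proves (4).

Now let $E[N_n]=A_{n,d}$ for some $n\ge2$. The function $(1-h)^{n-1}$ is strictly decreasing on $[0,1]$, so theorem 3.1 forces $H(Z)$ to have the law of $\Pi_d$. The left side of (4) is then zero. Thus every coordinate is independent of the vector of the others, and the coordinates are mutually independent.

q.e.d. ■

**Proof of Theorem 3.5** Let $\|z\|=\inf\{\rho>0:z\in\rho K\}$ for $z\ge0$. This gauge is finite, continuous, nondecreasing and subadditive, and $P[\|Z\|\le\rho]=\rho^d$ for $0\le\rho\le1$. So $1-\|Z\|$ has the law of $S$.

As in the argument of Rogers and Shephard [20], convexity gives
$$z+(1-\|z\|)K\subset K\cap(z+\mathbb R^d_+)\qquad(z\in K).\tag{10}$$
Therefore $H(Z)\ge(1-\|Z\|)^d$. With (1) this proves both upper bounds. The lower bound is corollary 3.3. By theorem 3.4 it is attained exactly when the coordinates are independent, that is, when $K$ is a box.

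For a simplex, (10) is an equality. Conversely, let $E[N_n]=B_{n,d}$. Then the two sides of (10) have equal volume for almost every $z\in K$, and by continuity for every $z\in K$. For $\|z\|<1$ they are nested convex bodies, so they coincide.

Take $z,w$ with positive coordinates and $\|z+w\|=1$. Then $\|z\|<1$, and equality in (10) gives $\|w\|\le1-\|z\|$. With subadditivity and homogeneity, the gauge is additive on the open orthant. It is therefore linear, and $K$ is a simplex.

q.e.d. ■

**Proof of Theorem 3.6** Let $M$ be the set of maximal elements of $Q$. Put $c=e(Q)/n!$ and $\alpha_j=n\,e(Q-j)/e(Q)$ for $j\in M$. Every linear extension ends in an element of $M$, so $\sum_j\alpha_j=n$. Deleting $j$ maps the extensions of $Q$ at most $n$-to-one to those of $Q-j$, so $\alpha_j\ge1$.

Take compact down-sets $K_j\subset\mathbb R_+^d$, $j\in M$, which may here have volume zero. Let $V_d$ be the volume of the set of $(z_1,\dots,z_n)\in(\mathbb R_+^d)^n$ that respect $Q$ and satisfy $z_j\in K_j$ for all $j\in M$. We prove by induction on $d$ that
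$$V_d\le c^d\prod_{j\in M}|K_j|^{\alpha_j}.\tag{11}$$
The inequality of the theorem is the case $K_j=K$. Equality for boxes follows from the independence of the coordinates.

For $d=1$ let $K_j=[0,b_j]$, where we may assume $b_j>0$. In the variables $s_i=\log z_i$ and $\beta_j=\log b_j$, the volume $V_1(b)$ is the integral over $s$ of $\exp(\sum_is_i)$ times the indicator of a convex set in $(s,\beta)$. Marginals of log-concave functions are log-concave (Prékopa [19]). Hence $\log V_1$ is concave in $\beta$.

Also, $V_1(b)$ is the integral over $\prod_j[0,b_j]$ of a continuous function, namely the volume available to the nonmaximal points. So $V_1$ is continuously differentiable. At $b=(1,\dots,1)$ it has the value $c$ and the partial derivatives $e(Q-j)/(n-1)!=c\alpha_j$. The tangent plane of $\log V_1$ at $\beta=0$ gives (11).

For $d\ge2$ let $k_j(r)$ be the $(d-1)$-volume of the section of $K_j$ at last coordinate $r\ge0$. The induction hypothesis gives
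$$V_d\le c^{d-1}\int_{\{r\in\mathbb R_+^n\text{ respects }Q\}}\prod_{j\in M}k_j(r_j)^{\alpha_j}\,dr.\tag{12}$$
Put $b_j(s)=|\{r\ge0:k_j(r)>s\}|$ for $s>0$. Then $\int b_j=|K_j|$. Since $k_j$ is nonincreasing, $k_j(r)=\int I_{\{r\le b_j(s)\}}ds$ for almost every $r$. Hölder's inequality and $\alpha_j\ge1$ give
$$k_j(r)^{\alpha_j}\le|K_j|^{\alpha_j-1}\int_{\{b_j>0\}}I_{\{r\le b_j(s)\}}\,b_j(s)^{1-\alpha_j}\,ds.$$
Insert this into (12) and integrate over $r$ first, using the case $d=1$. The integral in (12) is at most
$$c\prod_j\Big(|K_j|^{\alpha_j-1}\int b_j\Big)=c\prod_j|K_j|^{\alpha_j}.$$
q.e.d. ■

**Lemma A.2** *The populations (a) and (b) of section 3.1 satisfy A II.*

**Proof** A product of functions of single coordinates satisfies A II with equality, so such factors can be ignored. For (a), note that $z\vee z'\in\Psi$ implies $z,z'\in\Psi$.

For (b), the remaining factor is $\ell(\eta(z))$, where $\ell$ is the density of $U$ and $\eta(z)=\log g(x)-\log y$. The function $\eta$ is nonincreasing and supermodular in $z$. Put $s=\eta(z)$, $s'=\eta(z')$, $s_0=\eta(z\vee z')$ and $s_1=\eta(z\wedge z')$. Then $s_0\le\min(s,s')$ and $s_1\ge s+s'-s_0$. If $s_0<0$, then $\ell(s_0)=0$ and there is nothing to prove. Otherwise monotonicity and log-concavity of $\ell$ give
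$$\ell(s_0)\ell(s_1)\le\ell(s_0)\,\ell(s+s'-s_0)\le\ell(s)\ell(s').$$
q.e.d. ■
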